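# Combining expected multi-utility representations of preferences over lotteries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $W_1,W_2$ be vector spaces of utility functions on an infinite outcome set $Z$, each containing the constants and closed under multiplication by indicator functions. Leonetti asked whether a preorder on the simple lotteries which satisfies the independence axiom, and is [sequentially] continuous with respect to both spaces, must be [sequentially] continuous with respect to $W_1\cap W_2$. We determine the pairs for which this is true. For sequential continuity, and for continuity along nets when $Z$ is uncountable, we construct a counterexample for every pair, apart from the trivial case in which one hypothesis suffices alone. For nets and countable $Z$ we give a necessary and sufficient condition, which can hold only trivially if $W_1$ or $W_2$ is analytic. A nontrivial pair with an affirmative answer exists if and only if there are two P-filters which are not nearly coherent. The existence of such a pair is therefore independent of ZFC.

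## 1. Introduction

Let $\succsim$ be a possibly incomplete preference over the simple lotteries on a set $Z$. Following Dubra, Maccheroni, and Ok [6], a nonempty set $U$ of functions $u:Z\to\mathbf R$ *represents* $\succsim$ if

$$
p\succsim q\quad\Longleftrightarrow\quad \mathbf E_p[u]\ge \mathbf E_q[u]\ \text{ for all }u\in U .
$$

Which utilities may be used depends on the continuity axiom. For countable $Z$, Leonetti [9] shows that a preorder satisfying independence has a representation exactly when it is sequentially continuous, convergence of lotteries being tested against all functions. Testing only against bounded functions yields bounded utilities. He also shows that the first statement fails on every uncountable $Z$. Earlier results of this kind are due to Evren [8] and to McCarthy, Mikkola, and Thomas [10].

More generally, [9] attaches a continuity axiom to each space $W$ of test functions with the so-called (L)-property. It closes by asking whether two such axioms can be combined [9, Section 6]: do $W_1$-continuity and $W_2$-continuity together amount to $(W_1\cap W_2)$-continuity? The question is posed both for sequences and for nets.

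A short example shows that the answer can be negative. Our aim is to decide the question for every pair of spaces. Call an affirmative case trivial if one of the two hypotheses already gives the conclusion. *For sequences, and for nets on uncountable sets, only trivial cases occur. For nets on a countable set, nontrivial cases exist if and only if the principle of near coherence of P-filters fails.* In particular, they exist under the continuum hypothesis, and it is consistent that they do not exist. We are not aware of earlier work on the question.

### 1.1. Motivations

One often needs a representation whose utilities obey several restrictions at once, say one growth bound on gains and another on losses. For a complete preference these can be checked one at a time, because the utility is unique up to positive affine transformations. For an incomplete preference, only the closed convex cone generated by $U$ and the constants is unique [6]. A representation of a prescribed type, such as the bounded ones in [9] or the Lipschitz ones in [11], generates a dense part of this cone, and two dense parts may have little in common. Our results say exactly when two growth restrictions that can be met separately can always be met together.

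## 2. Preliminaries and Main results

Throughout, $Z$ is an infinite set and $\mathbf N=\{0,1,\dots\}$. We write $\mathbf R_0^Z$ for the finitely-supported real functions on $Z$, and $\Delta\subseteq\mathbf R_0^Z$ for the lotteries. We set $\mathbf E_x[u]:=\sum_z x(z)u(z)$. The constant function $1$ is $e$, and the indicator of $\{z\}$ is $e_z$. For $A\subseteq Z$, the function $u\upharpoonright A$ equals $u$ on $A$ and $0$ on $A^c$.

**Definition 2.1.** A *preference* is a preorder $\succsim$ on $\Delta$ which satisfies the independence axiom: for all $p,q,r\in\Delta$ and $\alpha\in(0,1)$,

$$
p\succsim q\iff \alpha p+(1-\alpha)r\succsim\alpha q+(1-\alpha)r .
$$

**Definition 2.2** (cf. [9]). An *(L)-space* is a vector space $W\subseteq\mathbf R^Z$ such that $e\in W$ and $u\upharpoonright A\in W$ for all $u\in W$ and $A\subseteq Z$. A net of lotteries $(p_i)$ *$W$-converges* to $p\in\Delta$ if $\mathbf E_{p_i}[u]\to\mathbf E_p[u]$ for all $u\in W$. A preference is *$W$-[sequentially] continuous* if its graph is [sequentially] closed in $\Delta\times\Delta$ for this convergence.

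The *solid hull* of $W$ is

$$
\widehat W:=\{v\in\mathbf R^Z: |v|\le u\text{ for some }u\in W\},
$$

and $W$ is *solid* if $W=\widehat W$. By Lemma 3.2 below, a preference is $W$-continuous exactly when a subset of $\widehat W$ represents it.

**Example 2.3.** Let $Z=\mathbf Z$ be a set of monetary prizes. Let $\succsim$ be represented by the set $U$ of all nondecreasing $u$ such that

$$
u(n+1)-u(-n-1)\ge 2\,(u(n)-u(-n))\quad\text{for all }n\ge1 .
$$

Given $u\in U$ and $N\ge1$, keep $u$ on $[-N,N]$. For $n>N$, assign the value $u(N)$ to $n$ and the value $u(N)-2^{n-N}(u(N)-u(-N))$ to $-n$. The new function is in $U$ and is bounded above. Since lotteries have finite support, the members of $U$ which are bounded above already represent $\succsim$. By symmetry, so do those which are bounded below.

Each inequality defining $U$ expresses a comparison between two lotteries. Hence every utility which respects $\succsim$ lies in $U$. But the bounded members of $U$ are constant.

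Now let $W_1$ and $W_2$ consist of the functions bounded on the positive and on the negative integers, respectively. Then $\succsim$ is $W_1$- and $W_2$-continuous. By [9, Theorem 2.6], it is not even sequentially continuous with respect to $W_1\cap W_2=\ell_\infty^Z$.

It is convenient to let the space in the conclusion be arbitrary.

**Definition 2.4.** For (L)-spaces $W_0,W_1,W_2$, write $(W_1,W_2)\Rightarrow W_0$ if every preference which is $W_1$-continuous and $W_2$-continuous is $W_0$-continuous. Write $W_1\Rightarrow W_0$ for $(W_1,W_1)\Rightarrow W_0$. A valid implication $(W_1,W_2)\Rightarrow W_0$ is *trivial* if $W_1\Rightarrow W_0$ or $W_2\Rightarrow W_0$. The symbol $\Rightarrow_s$, and its triviality, are defined likewise with sequential continuity.

Continuity with respect to a smaller space is a stronger axiom. Thus the question in [9] is whether $(W_1,W_2)\Rightarrow W_1\cap W_2$ and $(W_1,W_2)\Rightarrow_s W_1\cap W_2$.

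**Theorem 2.5.** *Let $W_0,W_1,W_2$ be (L)-spaces on an infinite set. If neither $W_1\Rightarrow_sW_0$ nor $W_2\Rightarrow_sW_0$, then some preference is $W_1$- and $W_2$-continuous but not $W_0$-sequentially continuous. Hence every valid implication $(W_1,W_2)\Rightarrow_sW_0$ is trivial.*

**Theorem 2.6.** *If $Z$ is uncountable, then every valid implication $(W_1,W_2)\Rightarrow W_0$ between (L)-spaces on $Z$ is trivial.*

There remains the case of nets on a countable set, which we identify with $\mathbf N$.

**Definition 2.7.** A *weight* is a function $u\ge e$. Let $(f_m)_{m\ge0}$ and $(g_m)_{m\ge0}$ be sequences of weights on $\mathbf N$. A function $\psi$ is a *splice* of these sequences if $\mathbf N$ can be partitioned into finitely or infinitely many intervals so that, on each interval $I$, the function $\psi$ coincides with $f_{\min I}$ or with $g_{\min I}$.

**Theorem 2.8.** *Let $W_0,W_1,W_2$ be (L)-spaces on $\mathbf N$. Then $(W_1,W_2)\Rightarrow W_0$ if and only if any two sequences of weights $(f_m)$ in $W_1$ and $(g_m)$ in $W_2$ have a splice in $\widehat W_0$.*

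For familiar spaces this condition can only hold trivially. Below, "analytic" refers to the product topology of $\mathbf R^{\mathbf N}$, so Borel spaces are included.

**Corollary 2.9.** *Let $(W_1,W_2)\Rightarrow W_0$ be a nontrivial implication between (L)-spaces on $\mathbf N$. Then $W_0$ is not analytic, and it contains a function tending to $+\infty$. If $W_0=W_1\cap W_2$, the same is true of $W_1$ and of $W_2$.*

In particular, neither space in a nontrivial affirmative case of Leonetti's question can be $\mathbf R^{\mathbf N}$, $\ell_\infty^{\mathbf N}$, or one of the ultrafilter spaces $\ell_\infty(\mathscr F)$ listed in [9, Section 4].

Whether nontrivial cases exist at all is a question about filters. A *filter* will mean a proper filter on $\mathbf N$ containing the cofinite sets. It is a *P-filter* if, for every sequence $(A_k)$ of its members, it has a member $A$ such that all the sets $A\setminus A_k$ are finite. Filters $\mathscr F,\mathscr G$ are *nearly coherent* if there is a finite-to-one map $\pi:\mathbf N\to\mathbf N$ such that

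$$
\pi(A)\cap\pi(B)\ne\emptyset\quad\text{for all }A\in\mathscr F,\ B\in\mathscr G .
$$

Blass's principle NCF [2] says that any two filters are nearly coherent. The principle NCPF [1] says the same of P-filters.

**Theorem 2.10.** *The following equivalences hold in ZFC, where the (L)-spaces range over all infinite outcome sets.*

(i) *NCF holds if and only if every valid implication $(W_1,W_2)\Rightarrow W_0$ is trivial.*

(ii) *NCPF holds if and only if every valid implication $(W_1,W_2)\Rightarrow W_1\cap W_2$ is trivial.*

*When either principle fails, the corresponding nontrivial implication can be found among solid spaces on $\mathbf N$.*

Blass and Shelah [4] proved that NCF, and hence NCPF, is consistent with ZFC. Under the continuum hypothesis there are two nonisomorphic selective ultrafilters, and these are P-filters which are not nearly coherent; see [2]. We obtain:

**Corollary 2.11.** *If ZFC is consistent, then it neither proves nor refutes the existence of (L)-spaces for which $(W_1,W_2)\Rightarrow W_1\cap W_2$ holds nontrivially.*

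The closest results we know come from other fields. Blass and Weiss [5] showed, under the continuum hypothesis, that the ideal of compact operators on a separable Hilbert space is the sum of two smaller ideals. Blass [3] showed that this statement is equivalent to the failure of NCF. Banakh, Maslyuchenko, and Mykhaylyuk [1] characterized NCPF by the existence of discontinuous separately continuous functions on certain products.

The proofs rest on three tools.

(a) Theorem 3.4 uses splices to build a neighborhood in a third topology from neighborhoods in two given ones.

(b) Theorem 4.2 produces the counterexamples needed in all the main theorems.

(c) Lemmas 4.3 and 4.4 pass from implications to filters, and from filters to splices.

The main results are deduced in Section 5.

## 3. Dual pairs and weighted norms

Let $W$ be an (L)-space. If $u\in W$, then $|u|=u\upharpoonright\{u>0\}-u\upharpoonright\{u<0\}\in W$. So every member of $\widehat W$ is dominated in absolute value by a weight of $W$. For a weight $u$, set

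$$
\|x\|_u:=\sum\nolimits_z|x(z)|u(z),\qquad \mathsf B(u):=\{x\in\mathbf R_0^Z:\|x\|_u\le1\}.
$$

As $u$ ranges over the weights of $W$, these balls form a base at $0$ of a Hausdorff locally convex topology $\tau_W$ on $\mathbf R_0^Z$. The functional $x\mapsto\mathbf E_x[v]$ is bounded by $1$ on $\mathsf B(u)$ exactly when $|v|\le u$. Hence the dual of $(\mathbf R_0^Z,\tau_W)$ is $\widehat W$. We abbreviate $\tau_{W_j}$ to $\tau_j$.

Since weights can be multiplied by large constants, $0$ lies in the $\tau_W$-closure of a set $S$ as soon as there is a constant $c$ with the following property:

$$
\text{for every weight }h\in W\text{ there is }s\in S\text{ with }\|s\|_h\le c. \tag{1}
$$

**Lemma 3.1.** *On $\Delta$, $W$-convergence and $\tau_W$-convergence coincide.*

*Proof.* Clearly $\tau_W$-convergence implies $W$-convergence. Conversely, let $(p_i)$ $W$-converge to $p$, and put $F:=\operatorname{supp}(p)$. For a weight $u\in W$,

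$$
\|p_i-p\|_u=\sum_{z\in F}|p_i(z)-p(z)|u(z)+\mathbf E_{p_i}[u\upharpoonright F^c].
$$

Both terms tend to $0$, because $e_z\in W$ and $u\upharpoonright F^c\in W$. ∎

Let $\Sigma:=\{x\in\mathbf R_0^Z:\mathbf E_x[e]=0\}$. It is standard that the formula

$$
p\succsim q\iff p-q\in C
$$

gives a bijection between preferences and convex cones $C\subseteq\Sigma$ containing $0$; see [6] and [10, Section 4.1]. The next lemma uses the normalization argument of [9, Theorems 4.5 and 4.7], carried out in $\tau_W$.

**Lemma 3.2.** *A preference is $W$-[sequentially] continuous if and only if its cone $C$ is [sequentially] $\tau_W$-closed. It is $W$-continuous if and only if a subset of $\widehat W$ represents it.*

*Proof.* If $C$ is [sequentially] closed, Lemma 3.1 gives [sequential] continuity.

Conversely, let a net [sequence] $(x_i)$ in $C$ converge to $x\ne0$. Then $x\in\Sigma$. Since $\|x_i^\pm-x^\pm\|_u\le\|x_i-x\|_u$, we have $x_i^\pm\to x^\pm$. In particular,

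$$
\alpha_i:=\|x_i^+\|_e\to\alpha:=\|x^+\|_e>0 .
$$

Eventually $x_i^+/\alpha_i$ and $x_i^-/\alpha_i$ are lotteries with $x_i^+/\alpha_i\succsim x_i^-/\alpha_i$. Continuity gives $x^+/\alpha\succsim x^-/\alpha$, so $x\in C$.

The last assertion follows from the separation theorem, since the dual space is $\widehat W$. ∎

**Lemma 3.3.** *For (L)-spaces $W$ and $W_0$, we have $W\Rightarrow W_0$ if and only if $W\subseteq\widehat W_0$.*

*Proof.* If $W\subseteq\widehat W_0$, then $\tau_W\subseteq\tau_0$, and Lemma 3.2 applies.

Conversely, let $u\in W$ be nonconstant. The preference represented by $\{u\}$ is $W$-continuous, hence $W_0$-continuous. So it is represented by a subset of $\widehat W_0$, which must contain a nonconstant $v$. Now $\mathbf E_x[v]=0$ whenever $\mathbf E_x[u]=\mathbf E_x[e]=0$. Thus $v=\alpha u+\beta e$ with $\alpha\neq0$, and $u\in\widehat W_0$. ∎

Consequently, if neither $W_1\Rightarrow W_0$ nor $W_2\Rightarrow W_0$, we can fix

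$$
\text{weights}\quad u\in W_1\setminus\widehat W_0\quad\text{and}\quad v\in W_2\setminus\widehat W_0 . \tag{2}
$$

The next result does not use convexity. Its recursion on compact sets is modeled on the proof of the Banach–Dieudonné theorem.

**Theorem 3.4.** *Let $W_0,W_1,W_2$ be (L)-spaces on $\mathbf N$ such that any two sequences of weights in $W_1$ and in $W_2$ have a splice in $\widehat W_0$. Then every set which is $\tau_1$-open and $\tau_2$-open is $\tau_0$-open.*

*Proof.* Let $O$ be open in both topologies. After a translation, it suffices to assume $0\in O$ and to find a weight $h\in W_0$ with $\mathsf B(h)\subseteq O$.

Let $X_m$ be the space of vectors supported in $[0,m)$. We define compact sets $K_m\subseteq O\cap X_m$ and weights $f_m\in W_1$, $g_m\in W_2$ by recursion, starting from $K_0:=\{0\}$. Given $K_m$, which is compact in both topologies, choose $f_m$ and $g_m$ such that

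$$
K_m+D_m\subseteq O,\qquad\text{where }D_m:=\mathsf B(f_m)\cup\mathsf B(g_m).
$$

Then put

$$
K_{m+1}:=\bigcup_{j\le m}\big(K_j+(D_j\cap X_{m+1})\big).
$$

This is a compact subset of $O\cap X_{m+1}$.

By hypothesis, some weight $h\in W_0$ dominates a splice of $(f_m)$ and $(g_m)$. Let $x\in\mathsf B(h)$, and choose $M\ge1$ with $x\in X_M$. Let $0=m_0<\dots<m_{r-1}$ be the left endpoints below $M$ of the intervals of the splice, and set $m_r:=M$.

On $[m_k,m_{k+1})$ the function $h$ dominates $f_{m_k}$ or $g_{m_k}$. Therefore

$$
x\upharpoonright[m_k,m_{k+1})\in D_{m_k}\cap X_{m_{k+1}}\qquad(k<r).
$$

By induction, $x\upharpoonright[0,m_k)\in K_{m_k}$ for all $k\le r$. Hence $x\in K_M\subseteq O$. ∎

## 4. Cones of lotteries and filters

**Definition 4.1.** A set $S$ of nonzero nonnegative vectors of $\mathbf R_0^Z$ is *$W$-sparse* if, for every finite $F\subseteq Z$, there is a weight $w\in W$ such that

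$$
\|s\upharpoonright F^c\|_w\ge1\quad\text{for all but finitely many }s\in S .
$$

**Theorem 4.2.** *Let $W_0,W_1,W_2$ be (L)-spaces, and let $S$ be both $W_1$-sparse and $W_2$-sparse. Suppose that a net [sequence] in $S$ is $\tau_0$-convergent to $0$. Then some preference is $W_1$- and $W_2$-continuous but not $W_0$-[sequentially] continuous.*

*Proof.* Fix distinct $a,b\in Z$, and put $Y:=Z\setminus\{a,b\}$. By sparseness, only finitely many $s\in S$ vanish on $Y$. We discard them. This preserves the hypotheses, since $0\notin S$ and $\tau_0$ is Hausdorff.

Let $C$ be the set of all $x\in\Sigma$ for which some finitely-supported $\lambda:S\to[0,\infty)$ satisfies

$$
x(a)=\sum_{s}\lambda(s)\qquad\text{and}\qquad x(y)\ge\sum_s\lambda(s)s(y)\ \text{ for all }y\in Y. \tag{3}
$$

Then $C$ is a convex cone containing $0$.

**Claim 1.** *$C$ is $\tau_j$-closed for $j=1,2$.*

Let a net $(x_i)$ in $C$, with coefficients $\lambda_i$, be $\tau_j$-convergent to $x$. Then $x\in\Sigma$. Apply Definition 4.1 to $F:=\operatorname{supp}(x)\cup\{a,b\}$. We obtain a weight $w\in W_j$ and a finite set $S_0\subseteq S$ of exceptions. By (3),

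$$
\sum_{s\notin S_0}\lambda_i(s)\le\sum_s\lambda_i(s)\|s\upharpoonright F^c\|_w\le\|x_i\upharpoonright F^c\|_w\le\|x_i-x\|_w\to0 .
$$

Moreover, $0\le\lambda_i(s)\le x_i(a)\to x(a)$. Passing to a subnet, we may assume that $\lambda_i(s)\to\lambda(s)$ for each $s\in S_0$. Set $\lambda:=0$ outside $S_0$. Taking limits shows that $x$ and $\lambda$ satisfy (3).

**Claim 2.** *$C$ is not [sequentially] $\tau_0$-closed.*

If $x\in C$ and $x(a)=1$, then (3) forces $x(y)>0$ for some $y\in Y$. So $e_a-e_b\notin C$. On the other hand, for $s\in S$ the vector

$$
x_s:=e_a-e_b+s\upharpoonright Y-\|s\upharpoonright Y\|_e\,e_b
$$

belongs to $C$. For every weight $h$ we have $\|x_s-(e_a-e_b)\|_h\le(1+h(b))\|s\|_h$. Hence $x_s\to e_a-e_b$ along the given net [sequence].

By Lemma 3.2, the preference with cone $C$ has the required properties. ∎

For the rest of this section, $Z=\mathbf N$. Given a weight $u\notin\widehat W_0$, define

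$$
\mathscr F_u:=\{A\subseteq\mathbf N: u\upharpoonright A^c\in\widehat W_0\}.
$$

This is a filter, and it contains $\{n: h(n)<u(n)\}$ for every weight $h\in W_0$.

**Lemma 4.3.** *Suppose that $(W_1,W_2)\Rightarrow W_0$, and let $u,v$ be as in (2). Then $\mathscr F_u$ and $\mathscr F_v$ are not nearly coherent. If $W_0=W_1\cap W_2$, they are also P-filters.*

*Proof.* For $R\subseteq\mathbf N^2$, set

$$
S_R:=\Big\{\frac{e_y}{u(y)}+\frac{e_z}{v(z)}:(y,z)\in R\Big\}.
$$

Call $R$ *large* if it meets $A\times B$ for all $A\in\mathscr F_u$ and $B\in\mathscr F_v$. In that case, taking $A=\{h<u\}$ and $B=\{h<v\}$ shows that $S_R$ satisfies (1) for $W_0$ with $c=2$. By Theorem 4.2, if $R$ is large, then $S_R$ cannot be both $W_1$-sparse and $W_2$-sparse.

Suppose that $\pi$ witnesses near coherence. Then $R:=\{(y,z):\pi(y)=\pi(z)\}$ is large. Only finitely many pairs of $R$ have a coordinate in a given finite set. So $S_R$ is sparse for both spaces, with the weights $u$ and $v$. This is a contradiction.

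Now let $W_0=W_1\cap W_2$, and suppose that $\mathscr F_u$ is not a P-filter. Then there are $A_0\supseteq A_1\supseteq\cdots$ in $\mathscr F_u$ such that, for each $A\in\mathscr F_u$, some $A\setminus A_k$ is infinite. Put

$$
R:=\{(y,z): y\ge z\text{ and }y\notin A_z\}.
$$

Given $A\in\mathscr F_u$ and $B\in\mathscr F_v$, take such a $k$. Choose $z\in B$ with $z\ge k$, and then $y\in A\setminus A_k$ with $y\ge z$. Then $(y,z)\in R$, so $R$ is large.

Fix $F\subseteq[0,m]$. All but finitely many pairs of $R$ have $y\notin F$. Hence the weight $u$ shows that $S_R$ is $W_1$-sparse.

For $W_2$, choose a weight $w_0\in W_0\subseteq W_2$ with $w_0\ge u\upharpoonright A_m^c$, and put $w:=v+w_0$. Consider $(y,z)\in R$ with $y\notin F$, and the corresponding $s\in S_R$. If $z\notin F$, the coordinate $z$ gives $\|s\upharpoonright F^c\|_w\ge1$. If $z\in F$, then $A_m\subseteq A_z$. So $y\notin A_m$ and $w(y)\ge u(y)$, and the coordinate $y$ gives the same bound.

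Thus $S_R$ is $W_2$-sparse as well, a contradiction. The argument for $\mathscr F_v$ is symmetric. ∎

In the other direction, associate with a filter $\mathscr F$ the solid (L)-space

$$
o(\mathscr F):=\{u\in\mathbf R^{\mathbf N}:\ \{n:|u(n)|\le\varepsilon n\}\in\mathscr F\text{ for every }\varepsilon>0\}.
$$

Write $f\le^*g$ if $f(n)\le g(n)$ for all large $n$. The use of interval partitions in the next proof is standard for near coherence, cf. [2, 3]. The alternation between two filters resembles the games of Eisworth [7].

**Lemma 4.4.** *Let $\mathscr F,\mathscr G$ be filters which are not nearly coherent. Let $(f_m)$ and $(g_m)$ be sequences of weights. Suppose that there are $f\in o(\mathscr F)$ and $g\in o(\mathscr G)$ with $f_m\le^*f$ and $g_m\le^*g$ for all $m$. Then the two sequences have a splice in $o(\mathscr F)\cap o(\mathscr G)$.*

*Proof.* Choose a strictly increasing $\phi:\mathbf N\to\mathbf N$ such that $\phi(n)>n$ and

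$$
f_{n+1}(t)\le f(t),\quad g_{n+1}(t)\le g(t)\qquad\text{for all }t>\phi(n). \tag{4}
$$

Set $n_0:=0$, $n_{k+1}:=\phi(n_k)$, and $J_k:=[n_k,n_{k+1})$. Consider the two finite-to-one maps sending $J_k$ to $\lfloor k/2\rfloor$ and to $\lfloor(k+1)/2\rfloor$, respectively. Neither witnesses near coherence. Taking intersections, we find $A\in\mathscr F$ and $B\in\mathscr G$ with disjoint images under both maps.

Thus, if $A$ meets $J_k$ and $B$ meets $J_l$, then $|k-l|\ge2$. Since $n_{k+2}>\phi(n)$ for $n\in J_k$, we get

$$
\max\{a,b\}>\phi(\min\{a,b\})\qquad\text{for all }a\in A,\ b\in B. \tag{5}
$$

The sets $A$ and $B$ are disjoint and infinite. Cut $\mathbf N$ immediately after each element of $A$ whose successor in $A\cup B$ lies in $B$, and after each element of $B$ whose successor lies in $A$. This partitions $\mathbf N$ into finite intervals, each meeting exactly one of $A$ and $B$. On such an interval $I$, let $\psi:=f_{\min I}$ if $I$ meets $A$, and $\psi:=g_{\min I}$ otherwise.

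Suppose that $I$ meets $A$ and is not the first interval. Then $\min I=n+1$ for some $n\in B$. By (5) and (4), $\psi\le f$ on $I\cap A$. So $0<\psi\le f$ on all but finitely many points of $A$, which gives $\psi\in o(\mathscr F)$. In the same way, $\psi\in o(\mathscr G)$. ∎

## 5. Proof of Main Results

*Proof of Theorem 2.5.* If every $\tau_0$-null sequence were $\tau_j$-null, Lemma 3.2 would give $W_j\Rightarrow_sW_0$. So, after passing to subsequences and rescaling, we have $\tau_0$-null sequences $(x_n)$, $(y_n)$ and weights $u\in W_1$, $v\in W_2$ with

$$
\|x_n\|_u\ge2\quad\text{and}\quad\|y_n\|_v\ge2\qquad\text{for all }n .
$$

The sequence $s_n:=|x_n|+|y_n|$ is $\tau_0$-null, so it tends to $0$ pointwise. Hence, for each finite $F$, both $\|s_n\upharpoonright F^c\|_u$ and $\|s_n\upharpoonright F^c\|_v$ are eventually at least $1$. Theorem 4.2 applies to $S:=\{s_n:n\in\mathbf N\}$. ∎

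*Proof of Theorem 2.6.* Assume that neither $W_1\Rightarrow W_0$ nor $W_2\Rightarrow W_0$, and take $u,v$ as in (2). Let $S$ consist of all vectors

$$
s=\frac{e_y}{n}+\frac1{nm}\sum_{t\in B}e_t+\frac{e_z}{m},
$$

where $1\le n\le m$ are integers, $u(y)\ge n$, $v(z)\ge m$, and $B\subseteq Z$ has $m$ elements. (The middle term adapts the averages over finite sets in the proof of [9, Theorem 2.4]; see also [10], which builds on work of Klee.)

We first check sparseness. Given a finite $F$, choose a positive integer $N\ge2|F|$ which bounds $u$ and $v$ on $F$. There are three cases.

- If $n>N$, then $y,z\notin F$. So $\|s\upharpoonright F^c\|_u\ge1$ and $\|s\upharpoonright F^c\|_v\ge1$.
- If $n\le N<m$, then at least half of $B$ lies outside $F$. So $\|s\upharpoonright F^c\|_e\ge1/(2N)$.
- If $m\le N$, then every nonzero coordinate of $s$ is at least $1/N^2$. Only finitely many such vectors are supported in $F$, and the others satisfy $\|s\upharpoonright F^c\|_e\ge 1/N^2$.

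Hence the weights $u+2N^2e$ and $v+2N^2e$ show that $S$ is $W_1$-sparse and $W_2$-sparse.

Next, fix a weight $h\in W_0$. Since $Z$ is uncountable, $\{h\le k\}$ is infinite for some $k$. As $u,v\notin\widehat W_0$, we can choose first $y$ and then $z$ so that

$$
n:=\lfloor u(y)\rfloor\ge h(y)+k,\qquad m:=\lfloor v(z)\rfloor\ge h(z)+n .
$$

Take $B\subseteq\{h\le k\}$ with $m$ elements. The resulting $s\in S$ satisfies

$$
\|s\|_h\le\frac{h(y)+k}{n}+\frac{h(z)}m\le2 .
$$

By (1) and Theorem 4.2, the implication $(W_1,W_2)\Rightarrow W_0$ fails. ∎

*Proof of Theorem 2.8.* The If part follows from Theorem 3.4 and Lemma 3.2.

For the Only If part, suppose that $(f_m)$ and $(g_m)$ have no splice in $\widehat W_0$. Let $S$ consist of all vectors

$$
s=\sum_{m=0}^N2^{-m}\Big(\frac{e_{y_m}}{f_m(y_m)}+\frac{e_{z_m}}{g_m(z_m)}\Big),\qquad N\in\mathbf N,\quad y_m,z_m\in[m,N].
$$

Each value of $N$ gives finitely many vectors. If $F\subseteq[0,m)$ and $N\ge m$, then $y_m,z_m\notin F$. So the weights $2^mf_m$ and $2^mg_m$ show that $S$ is $W_1$-sparse and $W_2$-sparse.

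Fix a weight $h\in W_0$. A *tiling* of $[0,M)$ is a partition of it into intervals $I$, each labeled $f$ or $g$, such that $h\ge f_{\min I}$ on $I$ or $h\ge g_{\min I}$ on $I$, according to the label. The empty partition tiles the empty interval.

Each $[0,M)$ has finitely many tilings, and a tiling of $[0,M+1)$ restricts to one of $[0,M)$. If every $[0,M)$ had a tiling, König's lemma would give a splice dominated by $h$, contrary to our assumption. So there is a least $N$ such that $[0,N]$ has no tiling.

For each $m\le N$, the interval $[0,m)$ has a tiling, and $[m,N]$ cannot be appended to it with either label. Hence there are $y_m,z_m\in[m,N]$ such that

$$
h(y_m)<f_m(y_m)\qquad\text{and}\qquad h(z_m)<g_m(z_m).
$$

The corresponding $s\in S$ has $\|s\|_h<4$. By (1) and Theorem 4.2, the implication fails. ∎

*Proof of Corollary 2.9.* Take $u,v$ as in (2). By Theorem 2.8, the sequences $f_m:=u+me$ and $g_m:=v+me$ have a splice in $\widehat W_0$. None of its intervals is infinite, since otherwise $u$ or $v$ would belong to $\widehat W_0$. So the splice tends to $+\infty$, and so does any weight of $W_0$ which dominates it. If $W_0=W_1\cap W_2$, this weight lies in $W_1$ and in $W_2$.

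By a theorem of Talagrand [12, Théorème 21], if a filter has the Baire property, then some finite-to-one map sends all its members to cofinite sets. In particular, an analytic filter is nearly coherent with every filter. By Lemma 4.3, $\mathscr F_v$ is therefore not analytic.

Now $\mathscr F_v$ is the preimage of $\widehat W_0$ under the continuous map $A\mapsto v\upharpoonright A^c$. The solid hull of an analytic space is analytic, being a projection of an analytic set. Hence $W_0$ is not analytic.

Finally, let $W_0=W_1\cap W_2$. Theorem 2.8, applied to constant sequences, gives $\widehat W_0=\widehat W_1\cap\widehat W_2$. The map above takes values in $W_2$, so $\mathscr F_v$ is also the preimage of $\widehat W_1$. Thus $W_1$ is not analytic. By symmetry, neither is $W_2$. ∎

*Proof of Theorem 2.10.* By Theorem 2.6, a nontrivial implication can occur only on a countable set. Lemma 4.3 then shows that NCF fails, and that NCPF fails if $W_0=W_1\cap W_2$. This proves both Only If parts.

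For the converses, let $\mathscr F,\mathscr G$ be filters which are not nearly coherent. The identity map does not witness near coherence, so there is $P\in\mathscr F$ with $P^c\in\mathscr G$. Put

$$
W_0:=o(\mathscr F)\cap o(\mathscr G),
$$

and let $\iota(n):=n$. Neither $\iota\upharpoonright P^c$ nor $\iota\upharpoonright P$ belongs to $W_0=\widehat W_0$. In both constructions below, the first of these functions lies in $W_1$ and the second in $W_2$. By Lemma 3.3, the implications obtained are nontrivial.

(i) Let $W_1$ and $W_2$ consist of the functions bounded on $P$ and on $P^c$, respectively. Up to relabeling, these are the spaces of Example 2.3. Given weights $f_m\in W_1$, define

$$
f(n):=\sqrt n\quad(n\in P),\qquad f(n):=\max_{m\le n}f_m(n)\quad(n\notin P).
$$

Then $f\in o(\mathscr F)$ and $f_m\le^*f$ for all $m$. Sequences of weights in $W_2$ are dominated in $o(\mathscr G)$ in the same way. Lemma 4.4 and Theorem 2.8 give $(W_1,W_2)\Rightarrow W_0$.

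(ii) Suppose in addition that $\mathscr F,\mathscr G$ are P-filters. Let $W_1:=o(\mathscr F)$ and $W_2:=o(\mathscr G)$, so that $W_0=W_1\cap W_2$. Given weights $f_m\in W_1$, the sets

$$
A_j:=\{n:\max\nolimits_{m\le j}f_m(n)\le n/j\},\qquad j\ge1,
$$

belong to $\mathscr F$. Choose $A\in\mathscr F$ and $n_1<n_2<\cdots$ with $A\cap[n_j,\infty)\subseteq A_j$. Define $f:=\max_{m\le j}f_m$ on $[n_j,n_{j+1})$, and $f:=1$ below $n_1$.

Then $f_m\le^*f$ for all $m$. Also, $f(n)\le n/j$ whenever $n\in A$ and $n\ge n_j$, so $f\in o(\mathscr F)$. The same construction works in $W_2$. Lemma 4.4 and Theorem 2.8 give $(W_1,W_2)\Rightarrow W_1\cap W_2$. ∎

## 6. Concluding Remarks

For solid spaces, a counterexample to Leonetti's question needs infinitely many utilities. Indeed, suppose that a preference with cone $C$ is represented both by a finite set $U$ and by a set $V\subseteq W_1$. The spans of $U\cup\{e\}$ and $V\cup\{e\}$ have the same annihilator, namely $C\cap(-C)$. Since the first span is finite dimensional, the two coincide, and $U\subseteq W_1$. If there is also a representation in $W_2$, then $U\subseteq W_1\cap W_2$.

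Unlike two continuity axioms, infinitely many can be combined nontrivially in ZFC. For an unbounded weight $h$ on $\mathbf N$, let $W_h$ be the space of functions dominated in absolute value by a multiple of $h$. By Lemma 3.3, $W_h$-continuity alone does not guarantee a representation by bounded utilities. However, $W_h$-continuity for all such $h$ does.

To see this, let $\|x_n\|_e\to0$. Choose distinct points $z_k$ with $\sup_n|x_n(z_k)|\le4^{-k}$. Set $h(z_k):=2^k$, and $h:=1$ elsewhere. Dominated convergence gives $\|x_n\|_h\to0$. So a cone closed for every $\|\cdot\|_h$ is closed for $\|\cdot\|_e$, and Lemma 3.2 applies. We leave open the least cardinality of a family of unbounded weights which suffices for this conclusion.
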